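\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PV}{P_{\mathcal{V}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{A likelihood ratio proof of the group lasso error bound in multivariate categorical response regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Molstad, and Rothman bound the error of a group lasso estimator that learns associations among categorical responses under multinomial or Poisson sampling. We give a self-contained proof of about one page that treats the two models together. Its only tail estimate is Markov's inequality, applied once to an averaged likelihood ratio. The proof yields explicit constants, and a sharper multinomial bound when all cell probabilities are small. The printed theorem needs two corrections, concerning the penalty weights and the largest Poisson mean. We justify both and prove the corrected statement.
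\end{abstract}

\section{Introduction}
Suppose that each of $n$ units has a predictor $x_i\in\mathbb{R}^p$ and $q$ categorical responses, the $l$th of which has $J_l\geq2$ levels. The outcome for unit $i$ is recorded as a vector $y_i$ of counts indexed by the cells of $J=[J_1]\times\cdots\times[J_q]$. \citet{zhao} expand the regression coefficients in orthonormal main effects and interactions, and select among these with the group lasso. Their main statistical result, Theorem~2, bounds the Frobenius error of this estimator under restricted strong convexity.

The substantial step in such a result is to show that every block of the score is small. The usual method discretizes a sphere in each block and derives a tail bound for each remaining direction. Here it would do so once for multinomial responses and again for Poisson responses.

To see how this work can be avoided, note that the likelihood ratio of any fixed parameter to the true one has mean one. An average of such ratios also has mean one, so it is rarely large. But if the score is large in some block, then the likelihood ratio is large on a sizable part of a small ball in that block, which makes the average large. We therefore average over one ball per block. The only calculation this requires is an upper bound on the Taylor remainder of the loss, and $\log z\leq z-1$ reduces the multinomial remainder to the Poisson one.

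In this article, we use this observation to prove the error bound. The whole proof is in Section~\ref{sec:proof}. The theorem as printed is false for general weights and for large Poisson means, so Section~\ref{sec:compare} explains exactly how our statement differs from it. Sections~\ref{sec:small} and~\ref{sec:ex} support that comparison and are not used in the proof.

Some notation is needed. We write $[k]=\{1,\dots,k\}$. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean or Frobenius norm and inner product, $\|\cdot\|_\infty$ is the largest absolute entry, $\one$ is a vector of ones, and $\mathcal{R}(\cdot)$ is the column space. Scalar functions act on vectors entrywise, and $\phi(z)=e^z-1-z$.

\section{Penalized likelihood estimation via subspace decomposition}
\subsection{Models and parameterization}
The predictors are treated as fixed. Let $\theta\in\mathbb{R}^{|J|\times p}$. In the Poisson model, $y_i$ has independent Poisson entries with mean vector $e^{\theta x_i}$. In the multinomial model, $y_i$ is a single trial with probability vector $e^{\theta x_i}/\ip{\one}{e^{\theta x_i}}$. Up to terms free of $\eta=\theta x_i$, the negative log-likelihoods are the convex functions
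\[
\ell_{\rm Pois}(\eta,y)=-\ip{y}{\eta}+\ip{\one}{e^\eta},\qquad
\ell_{\rm Mult}(\eta,y)=-\ip{y}{\eta}+\log\ip{\one}{e^\eta}.
\]
Put $\PV=I$ in the Poisson model and $\PV=I-|J|^{-1}\one\one^\top$ in the multinomial model. If $\theta^*$ generates the data, so does $\theta^\dagger=\PV\theta^*$, and this is the estimand.

Let the columns of $U_l$ be an orthonormal basis of $\one^\perp\subset\mathbb{R}^{J_l}$. For $k\subset[q]$, set
\[
H_k=V_q\otimes\cdots\otimes V_1,\qquad V_l=U_l\ \text{ if } l\in k,\qquad V_l=\one/\sqrt{J_l}\ \text{ otherwise}.
\]
Let $\cK$ consist of the sets $k$ with at most $d$ elements, and let $H=[H_k]_{k\in\cK}$. The multiplication rule for Kronecker products gives $H^\top H=I$. The overall effect is $H_\emptyset=\one/\sqrt{|J|}$.

\subsection{The group lasso estimator}
Split $x_i$ into subvectors $x_{i(1)},\dots,x_{i(t)}$ and write $\theta=H\beta$. Then $\beta$ splits into blocks $\beta_g$, indexed by $g=(k,j)\in\cG=\cK\times[t]$, with
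$H\beta x_i=\sum_{(k,j)}H_k\beta_{k,j}x_{i(j)}$. Given weights $w_g>0$ and $\lambda>0$, the group lasso estimator \citep{yuan} is any minimizer $\widehat\beta$ of
\begin{equation}\label{eq:obj}
\cL(\beta)+\lambda\Omega(\beta),\qquad
\cL(\beta)=\frac1n\sum_{i=1}^n\ell(H\beta x_i,y_i),\qquad
\Omega(\beta)=\sum_{g\in\cG}w_g\|\beta_g\|.
\end{equation}
A minimizer exists because $\cL$ is continuous and bounded below and $\Omega$ is a norm. We write $\widehat\theta=H\widehat\beta$.

\section{Relation to existing work}
\subsection{Error bounds under restricted strong convexity}
\citet{zhao} work in the framework of \citet{negahban} and \citet[Chapter~9]{wainwright}. Their proofs are in supplementary material that we have not seen, so we compare with the standard argument in that framework.

Its probabilistic half, as in Corollary~9.28 of \citet{wainwright}, constructs a net of each sphere, bounds its size, and compares the norm with a maximum over the net. It then bounds a moment generating function, optimizes a Chernoff bound, and takes a union bound. That corollary assumes a scalar response with bounded variance function, so it must be adapted to multinomial vectors and, separately, to Poisson counts. The bounded differences inequality is a shortcut for the former but does not apply to the latter. For the Poisson group lasso, \citet{blazere} and \citet{ivanoff} develop suitable concentration inequalities. Lemma~\ref{lem:score} below replaces this half of the argument for both models, and this is where the simplification lies.

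The deterministic half is not new. We use the decomposability inequality of \citet{negahban}, and localize along a line segment as in \citet{geer}.

\subsection{Averaged likelihood ratios}
Averaging likelihood ratios is the classical method of mixtures \citep{robbins}. Bounding a uniform average from below on a shrunken copy of its domain is a device of \citet{blum}. The closest argument to ours is that of \citet{lee}, who combine the two to obtain confidence sequences for generalized linear models. Averaging has also been used in place of nets to bound norms of random vectors \citep{zhivotovskiy,liu}. Our contribution is to apply these ideas to small blockwise balls around the true parameter, where one inequality calibrates $\lambda$ for both sampling models.

\section{Statistical properties}
\subsection{Assumptions and error bound}
The assumptions below are those of \citet{zhao}, or follow at once from them.

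\begin{assumption}[Predictor scaling]\label{a:scale}
There is a constant $C>0$ such that $\|x_{i(j)}\|\leq Cw_{k,j}$ for all $i\in[n]$ and $(k,j)\in\cG$.
\end{assumption}

\begin{assumption}[Sampling]\label{a:model}
The $y_i$ are independent and follow the Poisson or the multinomial model. No effect of order above $d$ is present, so that $\theta^\dagger=H\beta^\dagger$ for some $\beta^\dagger$.
\end{assumption}

\noindent In particular, $\|\widehat\theta-\theta^\dagger\|=\|\widehat\beta-\beta^\dagger\|$. Let $\mu_i=\mathbb{E}y_i$, let $\cS=\{g:\beta^\dagger_g\neq0\}$, and let $m$ be the largest number of entries in a block. Define
\[
\Lambda=\max_i\|\mu_i\|_\infty,\quad
\Psi=\Big(\sum_{g\in\cS}w_g^2\Big)^{1/2},\quad
D=m+\log|\cG|,\quad
\epsilon=\sqrt{\frac mn}+\sqrt{\frac{\log|\cG|}{n}},
\]
so that $D\leq n\epsilon^2\leq2D$. The score and the Taylor remainder at $\beta^\dagger$ are
\[
W=-\nabla\cL(\beta^\dagger)=\frac1n\sum_{i=1}^nH^\top(y_i-\mu_i)x_i^\top,\qquad
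\cE(\Delta)=\cL(\beta^\dagger+\Delta)-\cL(\beta^\dagger)+\ip{W}{\Delta}.
\]
Convexity gives $\cE\geq0$.

\begin{assumption}[Restricted strong convexity]\label{a:rsc}
There are $\kappa,R,A>0$ such that, with $\tau=AC^2D/n$,
\[
\cE(\Delta)\geq\frac\kappa2\|\PV H\Delta\|^2-\tau\,\Omega(\Delta)^2\qquad\text{whenever }\|\Delta\|\leq R.
\]
\end{assumption}

\noindent In place of $\Omega(\Delta)^2$, \citet{zhao} have its infimum over equivalent parameters, so their condition implies this one.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:scale}--\ref{a:rsc} hold, let $\xi\geq1$, and set $\lambda=8\xi C\sqrt v\,\epsilon$, where either
\begin{enumerate}
\item[(a)] $v\geq\max\{\Lambda,\xi^2\epsilon^2\}$, in either model; or
\item[(b)] $v=1$, in the multinomial model.
\end{enumerate}
If $6\lambda\Psi\leq R\kappa$ and $160\,\tau\Psi^2\leq\kappa$, then with probability at least $1-e^{-(\xi^2-1)D}$, every minimizer of \eqref{eq:obj} satisfies
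\[
\|\widehat\theta-\theta^\dagger\|\leq5\lambda\Psi/\kappa .
\]
\end{theorem}

\noindent Choosing $v=\Lambda$ and $v=1$ gives the two parts of the result of \citet{zhao}.

\begin{corol}[Theorem~2 of Zhao, Molstad, and Rothman, corrected]\label{cor:zmr}
Let $B=8$, $B'=1$, $B_1=1/160$ and $B_2=1/2$. Let Assumptions~\ref{a:scale}--\ref{a:rsc} hold, let $\xi\geq1$, and suppose that
\[
6\lambda\Psi\leq R\kappa,\qquad D/n\leq B_1\min\{1,\kappa(AC^2\Psi^2)^{-1}\}.
\]
Then each bound below holds with probability at least $1-e^{-B'(\xi-1)^2D}$.
\begin{enumerate}
\item[(i)] In the Poisson model, if $\lambda=\xi BC\sqrt\Lambda\,\epsilon$ and $(\xi-1)\epsilon\leq B_2$, then
\[
\|\widehat\theta-\theta^\dagger\|\leq6\xi BC\sqrt\Lambda\,\Psi\epsilon/\kappa.
\]
Here, if $\Lambda<1$, we take $B_1=\Lambda/160$ and $B_2=\sqrt\Lambda/2$ instead.
\item[(ii)] In the multinomial model, if $\lambda=\xi BC\epsilon$, then
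\[
\|\widehat\theta-\theta^\dagger\|\leq6\xi BC\,\Psi\epsilon/\kappa.
\]
\end{enumerate}
\end{corol}

Theorem~\ref{thm:main} can also improve on (ii). If all cell probabilities are of order $1/|J|$ and $n\geq\xi^2|J|D$, then (a) allows $v$ of order $1/|J|$. This reduces both $\lambda$ and the bound by a factor of order $\sqrt{|J|}$.

Randomness enters the proof only through the next lemma.

\begin{lemma}[Score bound]\label{lem:score}
Let Assumptions~\ref{a:scale} and~\ref{a:model} hold, with $\xi$, $v$ and $\lambda$ as in Theorem~\ref{thm:main}. With probability at least $1-e^{-(\xi^2-1)D}$, we have $\|W_g\|\leq\lambda w_g/2$ for all $g\in\cG$.
\end{lemma}

\subsection{Comparison with the printed statement}\label{sec:compare}
Corollary~\ref{cor:zmr} departs from the printed theorem in two respects.

First, \citet{zhao} define $\Psi$ but state their result with $\sqrt{|\cS|}$, its value for unit weights. For general weights that version cannot hold. Replacing $(w,C,\lambda)$ by $(cw,C/c,\lambda/c)$ with $c\geq1$ preserves the estimator and all the printed hypotheses, yet divides the printed bound by $c$. Letting $c\to\infty$ would give exact recovery from noisy data.

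Second, the printed Poisson bound omits the factor $\sqrt\Lambda$, and all its constants are called absolute. The following examples show that some dependence on $\Lambda$ is unavoidable, with or without that factor.

\begin{example}[Large means]\label{ex:large}
Without the factor $\sqrt\Lambda$ in the bound, (i) fails for every choice of $B,B',B_1,B_2$. It already fails for a $2\times2$ table with unit weights and $\Lambda=400$.
\end{example}

\begin{example}[Small means]\label{ex:small}
With that factor, no fixed $B,B',B_1,B_2$ make (i) valid for all $\Lambda<1$ and all weights, even when $\Psi=|\cS|=1$.
\end{example}

The case $\Lambda<1$ requires every entry of every $\theta^\dagger x_i$ to be negative, so it cannot occur when $\sum_ix_i=0$. When it does occur, our bound is smaller than the printed one. For unit weights, the dependence of the constants on $\Lambda$ can then be removed.

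\begin{prop}\label{prop:small}
If $\Lambda<1$ and all $w_g=1$, then Corollary~\ref{cor:zmr}(i) holds with $B_1=\min\{1/160,\,2^{-d}/3\}$ and any $B_2$. In particular, $B_1=1/160$ suffices when $d\leq5$.
\end{prop}

\section{Discussion}
The proof rests on two bounds for the same remainder $\cE$. An upper bound on small blockwise balls controls the score, and the assumed lower bound turns this into an error bound. The argument therefore applies to any correctly specified canonical exponential family for which such bounds are available.

One limiting case of the printed statement is not settled here. We neither prove nor disprove that the weaker Poisson bound, without $\sqrt\Lambda$, holds with absolute constants as $\Lambda\to0$ when the weights are arbitrary or $d$ is unbounded. By Example~\ref{ex:small} and the deterministic part of our proof, it cannot be obtained from the usual score bound $\|W_g\|\leq\lambda w_g/2$. The question disappears if one tunes with $v=\max\{1,\Lambda\}$, for which Theorem~\ref{thm:main} gives absolute constants in all cases.

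\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proof of the error bound}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $\delta=\xi\epsilon$. In case (b) with $\delta>1$, the bound $\|y_i-\mu_i\|\leq2$ gives $\|W_g\|\leq2Cw_g\leq\lambda w_g/2$ surely. Case (b) with $\delta\leq1$ is contained in (a). So assume (a).

Write $u_i=H\Delta x_i$. The $i$th summand of $n\cE(\Delta)$ is $\ip{\mu_i}{\phi(u_i)}$ in the Poisson model. In the multinomial model it is $\log\ip{\mu_i}{e^{u_i}}-\ip{\mu_i}{u_i}$, which is at most $\ip{\mu_i}{\phi(u_i)}$ because $\log z\leq z-1$.

Let $\cB_g$ be the ball of matrices $\Delta$ supported on block $g$ with $\|\Delta\|\leq\rho_g:=\delta/(Cw_g\sqrt v)$. On $\cB_g$, Assumption~\ref{a:scale} gives $\|u_i\|\leq\delta/\sqrt v\leq1$. Since $\phi(z)\leq z^2$ for $|z|\leq1$,
\begin{equation}\label{eq:upper}
\cE(\Delta)\leq\Lambda\max_i\|u_i\|^2\leq\delta^2\qquad\text{for }\Delta\in\cB_g.
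\end{equation}

The likelihood ratio of $\beta^\dagger+\Delta$ to $\beta^\dagger$ is $\exp\{n\ip{W}{\Delta}-n\cE(\Delta)\}$. Let $Q$ be its average when $g$ is uniform on $\cG$ and $\Delta$ is uniform on $\cB_g$. Then $\mathbb{E}Q=1$.

Suppose that $\|W_g\|>\lambda w_g/2$ for some $g$; equivalently, $\rho_g\|W_g\|>4\delta^2$. The ball in block $g$ with radius $\rho_g/2$ and center $\rho_gW_g/(2\|W_g\|)$ lies inside $\cB_g$. It has weight at least $2^{-m}/|\cG|\geq e^{-D}$ in the average. Over this ball, $\ip{W}{\Delta}$ has mean $\rho_g\|W_g\|/2>2\delta^2$. Jensen's inequality and \eqref{eq:upper} therefore give
\[
Q\geq e^{-D}e^{2n\delta^2-n\delta^2}\geq e^{(\xi^2-1)D}.
\]
By Markov's inequality, this has probability at most $e^{-(\xi^2-1)D}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:score}, and let $\Delta$ be any point of the segment from $0$ to $\widehat\beta-\beta^\dagger$. In the multinomial model, the row of $\beta$ indexed by $\emptyset$ is penalized but does not affect the loss. It thus vanishes in $\widehat\beta$, as it does in $\beta^\dagger$. Hence $\|\PV H\Delta\|=\|\Delta\|$ in both models.

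By convexity, the objective \eqref{eq:obj} is no larger at $\beta^\dagger+\Delta$ than at $\beta^\dagger$. Using the triangle inequality on the blocks in $\cS$, and then the Cauchy--Schwarz inequality,
\begin{align*}
0\leq\cE(\Delta)&\leq\ip{W}{\Delta}+\lambda\{\Omega(\beta^\dagger)-\Omega(\beta^\dagger+\Delta)\}\\
&\leq\frac\lambda2\Omega(\Delta)+\lambda\Big\{2\sum_{g\in\cS}w_g\|\Delta_g\|-\Omega(\Delta)\Big\}
\leq2\lambda\Psi\|\Delta\|-\frac\lambda2\Omega(\Delta).
\end{align*}
In particular, $\Omega(\Delta)\leq4\Psi\|\Delta\|$. If $\|\Delta\|\leq R$, Assumption~\ref{a:rsc} now yields
\[
\frac{2\kappa}5\|\Delta\|^2\leq\Big(\frac\kappa2-16\tau\Psi^2\Big)\|\Delta\|^2\leq\cE(\Delta)\leq2\lambda\Psi\|\Delta\|,
\]
so $\|\Delta\|\leq5\lambda\Psi/\kappa<R$. Thus no point of the segment has norm $R$. The whole segment therefore lies within radius $R$, and the bound applies to its endpoint.
\end{proof}

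\begin{proof}[Proof of Corollary~\ref{cor:zmr}]
The hypotheses give $160\tau\Psi^2\leq\kappa$, and $\xi^2-1\geq(\xi-1)^2$. Part (ii) is case (b). Part (i) is case (a) with $v=\Lambda$, because $\xi\epsilon\leq\sqrt{2B_1}+B_2\leq\sqrt\Lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}\label{sec:small}
Take $v=\Lambda$ and $\delta=\xi\epsilon$. The condition $\delta\leq\sqrt v$ was used only to ensure that $\|u_i\|_\infty\leq1$ on each ball $\cB_{k,j}$. We derive this from the other hypotheses.

Fix $k\in\cK$. Group the cells according to their coordinates in $k$, and let $N_k$ be the common size of the classes. Vectors in $\mathcal{R}(H_k)$ are constant on each class, so $\|u_i\|_\infty\leq\delta/\sqrt{\Lambda N_k}$ on $\cB_{k,j}$. It suffices to show that $\delta\leq\sqrt{\Lambda N_k}$.

Put $s=|\cS|$ and $r=6\lambda\sqrt s/\kappa\leq R$. Since $\Lambda<1$, the row $\beta^\dagger_\emptyset=H_\emptyset^\top\theta^\dagger$ satisfies $\beta_\emptyset^\dagger x_i<0$ for all $i$. Its normalization $b=\beta^\dagger_\emptyset/\|\beta^\dagger_\emptyset\|$ has at most $s$ nonzero blocks, so $-C\sqrt s\leq bx_i<0$.

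Let $a$ be the indicator vector of one class divided by $\sqrt{N_k}$. Then $a\in\bigoplus_{k'\subset k}\mathcal{R}(H_{k'})$. Hence $rab=H\Delta$ for a matrix $\Delta$ of norm $r$ with at most $2^ds$ nonzero blocks, and $\Omega(\Delta)^2\leq2^dsr^2$. We now use $2^ds\tau\leq\kappa/3$, Assumption~\ref{a:rsc}, and $\phi(z)\leq|z|$ for $z\leq0$:
\[
r\lambda\sqrt s=\frac{\kappa r^2}6\leq\Big(\frac\kappa2-2^ds\tau\Big)r^2\leq\cE(\Delta)\leq\Lambda r\sqrt{N_k}\,C\sqrt s.
\]
As $\lambda=8C\sqrt\Lambda\,\delta$, this says that $8\delta\leq\sqrt{\Lambda N_k}$.\qed

\section{Verification of the examples}\label{sec:ex}
Fix arbitrary positive $B,B',B_1,B_2$. Both examples are Poisson models with $C=1$ and all means equal to $\Lambda$. The only nonzero block is the overall effect of the intercept, which has weight one. We index cells by $c$.

\subsection{Example~\ref{ex:large}}
Take $q=d=J_1=J_2=2$, $p=1$, $x_i=1$, unit weights and $\Lambda=400$. Since $\phi(z)\geq z^2/(2e)$ for $|z|\leq1$, Assumption~\ref{a:rsc} holds with $R=A=1$ and $\kappa=\Lambda/e$. Fix $\xi$ with $e^{-B'(\xi-1)^2D}<1/4$. For large $n$ all hypotheses hold, and the printed bound asserts that
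\[
\|u\|\leq\frac{6\lambda}{\kappa\sqrt\Lambda}=\frac{6e}{20}\cdot\frac\lambda\Lambda<\frac\lambda\Lambda,\qquad\text{where }u=\widehat\theta-\theta^\dagger.
\]
For large $n$ this forces $\widehat\beta_\emptyset>0$. Stationarity in that coordinate then reads $\frac12\sum_c(\bar y_c-\Lambda e^{u_c})=\lambda$, where $\bar y=n^{-1}\sum_iy_i$. The event $\sum_c\bar y_c\leq4\Lambda$ has probability tending to $1/2$, and on it
\[
\lambda\leq\frac\Lambda2\sum_c(1-e^{u_c})\leq-\frac\Lambda2\sum_cu_c\leq\Lambda\|u\|,
\]
a contradiction. So the printed bound fails with probability above $1/4$.

\subsection{Example~\ref{ex:small}}
\textbf{Design.} Take $q=2$, $d=1$, $(J_1,J_2)=(M,2)$ and $\xi=2$. We fix a large $M$ and then let $L\to\infty$. Let $n=2^L$ and $x_i=(1,\sigma_i^\top)^\top$, where the $\sigma_i$ list $\{-1,1\}^L$, and let each predictor form its own group. Then $D=M-1+\log(3L+3)$. Give the two main effects of the intercept a large weight $\omega$, and all other blocks weight one. Set
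\[
K=(12e^2B)^2,\qquad\nu=KD/M,\qquad\Lambda=\nu/n,\qquad\kappa=\Lambda/e^2,\qquad R=\sqrt{2M}.
\]

\noindent\textbf{Hypotheses.} From $n\epsilon^2\leq2D$ we get $\lambda\leq R\kappa/6\leq\Lambda\sqrt M/4$. The conditions involving $B_1$ and $B_2$ hold for large $L$ with $A=B_1K/(e^2M)$. Writing row $c$ of $H\Delta$ as $(\alpha_c,b_c)$, we have
\[
\cE(\Delta)=\Lambda\sum_c\Big\{e^{\alpha_c}\prod_{l=1}^L\cosh b_{cl}-1-\alpha_c\Big\}
\geq\Lambda\sum_c\Big\{\phi(\alpha_c)+\frac{e^{\alpha_c}}2\|b_c\|^2\Big\}.
\]
This is at least $\kappa\|\Delta\|^2/2$ if all $\alpha_c\geq-2$. Suppose instead that some $\alpha_c<-2$ and $\|\Delta\|\leq R$. The mean of the $\alpha_c$ lies in $[-1,1]$, so the centered vector $\alpha$ has norm above one and $\Omega(\Delta)\geq\omega$. Thus Assumption~\ref{a:rsc} holds once $\tau\omega^2\geq\kappa R^2/2$.

\medskip
\noindent\textbf{Failure of the bound.} Let $F$ be the event that cell $(1,1)$ has total count $N=\lceil\nu\sqrt M\rceil$ and cells $(1,2)$, $(2,1)$ and $(2,2)$ have total count zero. For large $L$ we have $N\leq2\nu\sqrt M$, so
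\[
\mathbb{P}(F)\geq e^{-4\nu}(\nu/N)^N\geq\exp\big[-KD\{4/M+\log(4M)/\sqrt M\}\big].
\]
Choose $M$ so large that $\mathbb{P}(F)\geq e^{-B'D/2}$ and $2^N\leq\sqrt L$ for all large $L$.

Given $F$, the $N$ counts fall on independent, uniformly chosen units. Call $l\in[L]$ aligned if $\sigma_{il}=1$ on all these units. The number of aligned indices is Binomial$(L,2^{-N})$. For large $L$ it is at least $\sqrt L/2$ with probability at least $1/2$, by Chebyshev's inequality. Suppose that this occurs.

With $e_c$ the indicator of cell $c$, let $h=(e_{11}+e_{12}-e_{21}-e_{22})/2$, a unit vector in $\mathcal{R}(H_{\{1\}})$. Let $\widehat\mu_i=e^{\widehat\theta x_i}$. For each aligned $l$, the optimality conditions for \eqref{eq:obj} give
\[
\frac1n\sum_i\sigma_{il}h^\top\widehat\mu_i\geq\frac1n\sum_i\sigma_{il}h^\top y_i-\lambda=\frac N{2n}-\lambda\geq\frac{\Lambda\sqrt M}4.
\]
The sign predictors are orthogonal, so Bessel's inequality yields $n^{-1}\sum_i\|\widehat\mu_i\|^2\geq\Lambda^2M\sqrt L/32$. If $\|\widehat\theta-\theta^\dagger\|\leq R$, however, then $\cosh z\leq e^{z^2/2}$ bounds the same quantity by $2M\Lambda^2e^{2R+2R^2}$. These are incompatible for large $L$. Hence $\|\widehat\theta-\theta^\dagger\|>R\geq6\lambda/\kappa$ with probability at least $\frac12e^{-B'D/2}>e^{-B'D}$.

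\end{document}
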